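\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\S}[1]{{\mathcal{#1}}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\sdp}[3]{\langle \vec{#1},\vec{#2}\rangle_{\S{#3}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\pagestyle{headings}
\title{Universality and Capacity of\\ Flip-Flop Sublinear Models for Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universality and Capacity of Sublinear Models}
\institute{}
\maketitle

\begin{abstract}
We prove that one hidden layer of sublinear models approximates every continuous function on a compact set of graphs, and that a single sublinear model on graphs of order $n$ has VC dimension $n^3$ up to logarithmic factors, although it has only $n^2+1$ parameters. The first result holds for max pooling over any finite group. It implies that votes of flipped and unflipped sublinear classifiers approach the Bayes error of every distribution, which neither kind does alone.
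\end{abstract}

\section{Introduction}

A sublinear function $f(X) = W\cdot X + b$ compares a graph $X$ with a weight graph $W$ under the best alignment of their vertices. Jain \cite{JainFlip,JainProof} showed that almost no such function has a class-dual, that is, a sublinear function with the same class regions and exchanged labels. Flip-flop models therefore admit both labelings. The two theorems of this paper describe how expressive these models are, in combination and individually. Logarithms are to base $2$.

\begin{theorem}\label{thm:universal}
Let $\S{X_G}$ be the quotient of a Euclidean space by a finite group of orthogonal maps, for example the space of graphs of order $n$. Let $\sigma:\R\to\R$ be continuous and not a polynomial. Then the finite sums
\[
X \mapsto \sum_{i} \alpha_i\, \sigma(W_i\cdot X + b_i), \qquad \alpha_i, b_i\in\R,\quad W_i\in\S{X_G},
\]
are uniformly dense in the continuous functions on every compact subset of $\S{X_G}$.
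\end{theorem}

\begin{theorem}\label{thm:vc}
There are constants $c_1,c_2>0$ such that, for all large $n$, the VC dimension $V(n)$ of sublinear classifiers on graphs of order $n$ with real attributes satisfies
\[
c_1\,\frac{n^3}{\log^2 n} \;\le\; V(n) \;\le\; c_2\, n^3\log n .
\]
If the input graphs have integer attributes of absolute value at most $2^B$, where $B\ge\log n$, then the VC dimension $V(n,B)$ satisfies
\[
c_1\, n^2\,\frac{\min\{B,\, n/\log n\}}{\log\min\{B,n\}} \;\le\; V(n,B) \;\le\; c_2\, n^2\min\{B,\, n\log n\}.
\]
The same bounds hold if flipped classifiers are admitted as well.
\end{theorem}

Theorem \ref{thm:universal} and its proof have two consequences. The first says that the missing class-duals are the only obstacle to universal classification by voting. The second is a version of the Cram\'er--Wold theorem \cite{CramerWold} for graphs.

\begin{corollary}\label{cor:votes}
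For every distribution on $\S{X_G}\times\{\pm1\}$, weighted votes of flipped and unflipped sublinear classifiers come arbitrarily close to the Bayes error. If the group is nontrivial, then for every $\varepsilon>0$ there is a distribution with Bayes error zero on which every vote that uses only one of the two kinds has error at least $1/2-\varepsilon$.
\end{corollary}

\begin{corollary}\label{cor:cw}
Let $X$ and $X'$ be random graphs of order $n$ whose attributes are bounded for both, or nonnegative for both. If $W\cdot X$ and $W\cdot X'$ have the same distribution for every $W$, then so do $X$ and $X'$.
\end{corollary}

For the trivial group, Theorem \ref{thm:universal} is the classical approximation theorem of \cite{Cybenko,Leshno}. For monotone $\sigma$, it concerns networks made of one group convolution, an activation, global max pooling and a linear output. With average pooling, universality follows by averaging the classical theorem over the group \cite{Yarotsky,Ravanbakhsh}. That argument uses the linearity of the average. Cahill et al.\ \cite{CIMP} call the maps $X\mapsto W\cdot X$ max filters and show that finitely many of them separate orbits. Max filters are therefore universal when a further network is applied to their joint output; see \cite{Siegel} for rates. Their linear span is not universal in general, even among homogeneous functions \cite{CIMW}. Theorem \ref{thm:universal} settles the case in between, where the nonlinearity acts on each filter separately. The proof combines the differentiation of tilted hyperplanes, known from the support theorem for the Radon transform \cite{Strichartz}, with an induction over stabilizers.

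Theorem \ref{thm:vc} corrects the value $n^2+1$ stated in \cite[Sect.~5.5]{JainSub}. The argument there treats a sublinear function as a linear function on a Dirichlet domain, but this domain moves with $W$. By \cite{Blumer}, distribution-free learning at fixed accuracy and confidence thus takes about $n^3$ examples. The upper bound on $V(n)$ is an instance of a bound of Sabato and Tishby \cite[Thm.~6]{Sabato} for bags of points. Their matching lower bound \cite[Thm.~10]{Sabato} places the points of each bag freely. It does not apply to the $n!$ representations of a graph, which have only $n^2$ degrees of freedom. A logarithm of the group order also appears in the VC dimension of a different class of group convolutional networks \cite{Petersen}.

Our lower bound stores many bits in each weight, as is common for neural networks \cite{Koiran}, and retrieves them with a single graph matching. The retrieval uses three known tools: Toom's multiplication method \cite{Toom}, the packing of several numbers into one polynomial \cite{Franklin}, and a square-root recursion as in \cite{Schoenhage}. We do not determine the exact power of the logarithm in Theorem \ref{thm:vc}, and Theorem \ref{thm:universal} gives no bound on the number of summands.

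Section 2 fixes the notation and Section 3 contains four lemmas. The proofs of the theorems and corollaries follow.

\section{Preliminaries}

Let $\S{G}$ be a finite group of orthogonal maps of a Euclidean space $\S{X}$, and let $\S{X_G}$ be the space of orbits. The elements $\vec{x}$ of an orbit $X=[\vec{x}]$ are its representations. The sublinear dot product of $W=[\vec{w}]$ and $X=[\vec{x}]$ is
\[
W\cdot X = \sdp{w}{x}{G} = \max_{\gamma\in\S{G}}\;(\gamma\vec{w})^T\vec{x}.
\]
It is positively homogeneous in both arguments. Averaging over $\S{G}$ identifies finite signed Borel measures on $\S{X_G}$ with $\S{G}$-invariant ones on $\S{X}$. The support of a signed measure is that of its total variation.

Graphs of order $n$ are the orbits of $\S{X}=\R^{n\times n}$ under simultaneous permutations of rows and columns \cite{JainObermayer}. The diagonal holds the vertex attributes, and symmetric matrices represent undirected graphs. In this case
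\begin{equation}\label{eq:matching}
W\cdot X=\max_{\gamma}\;\sum_{i,i'} w_{ii'}\,x_{\gamma(i)\gamma(i')},
\end{equation}
where $\gamma$ runs over the permutations of the vertices.

Put $\sgn t=+1$ for $t\ge0$ and $\sgn t=-1$ for $t<0$. A sublinear classifier is a map $h(X)=\sgn(W\cdot X+b)$, and $-h$ is the flipped classifier. A weighted vote of finitely many classifiers $h_i$ is a map $\sgn\sum_i\alpha_ih_i$ with all $\alpha_i>0$. A set of graphs is shattered by a class of classifiers if the class realizes all its labelings. The VC dimension is the largest size of a shattered set. We write $[k]=\{1,\dots,k\}$ for an integer $k$, and $\vec{e}_j$ for the standard basis vectors.

The lower bound uses two further notions. An \emph{$(m,K,M)$-system} consists of vectors $\vec{u}_1,\dots,\vec{u}_M\in\Z^K$ and integers $d_{jp}$, for $j\in[K]$ and $p\in[M]$, with the following property. For every $j\in[K]$ and every integer $0\le c<2^m$ there is an $\vec{s}\in\{0,1\}^M$ such that
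\begin{equation}\label{eq:system}
\sum_{p=1}^M s_p\,d_{jp}\,\vec{u}_p = c\,\vec{e}_j .
\end{equation}
The \emph{height} of the system is the largest absolute value among the $d_{jp}$ and the coordinates of the $\vec{u}_p$. If a vector $\vec{a}\in\R^K$ is stored as the $M$ numbers $\vec{u}_p^T\vec{a}$, then eq.~\eqref{eq:system} multiplies any coordinate of $\vec{a}$ by any $m$-bit integer, using only one binary choice per stored number.

An \emph{$(R,P)$-query} consists of maps $\xi_{\rho q}:\{0,1\}\to\Z$, for $\rho\in[R]$ and $q\in[P]$, and a polynomial $Q(z_1,\dots,z_P)$ of degree at most two with integer coefficients. Its \emph{size} is the maximum of all values $|\xi_{\rho q}(z)|$ and of the sum of the absolute values of the coefficients of $Q$.

\section{Auxiliary Results}

\begin{lemma}\label{lemma:moments}
Let $\mu$ be a $\S{G}$-invariant finite signed Borel measure on $\S{X}$ with compact support. If
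\[
\int \sdp{w}{x}{G}^{\,k}\,d\mu(\vec{x})=0
\]
for all $\vec{w}\in\S{X}$ and all integers $k\ge0$, then $\mu=0$.
\end{lemma}

\proof
By the Weierstrass theorem, we have
\begin{equation}\label{eq:ridge}
\int\varphi\bigl(\sdp{w}{x}{G}\bigr)\,d\mu(\vec{x})=0
\end{equation}
for all $\vec{w}$ and all continuous $\varphi$. We use induction on $\dim\S{X}$, for all finite groups at once. If the support of $\mu$ is contained in $\{\vec{0}\}$, then $\varphi=1$ gives $\mu=0$. This covers dimension zero. Otherwise, after rescaling, the support lies in the closed unit ball $\S{B}$ and contains a unit vector $\vec{e}$. We derive a contradiction.

Let $\S{H}$ be the stabilizer of $\vec{e}$. It acts orthogonally on the hyperplane $\S{U}=\vec{e}^\perp$. We write $\vec{x}=t\vec{e}+\vec{y}$ with $\vec{y}\in\S{U}$. For $\vec{e}'\in[\vec{e}]$ consider the cap
\[
\S{C}_{\vec{e}'}=\{\vec{x}\in\S{B} \,:\, \vec{x}^T\vec{e}'>1-2\delta\}.
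\]
Its points satisfy $\|\vec{x}-\vec{e}'\|^2<4\delta$. Since the orbit $[\vec{e}]$ is finite, we can fix $\delta>0$ such that the caps are pairwise disjoint.

Let $\vec{w}=\vec{e}+\varepsilon\vec{v}$, where $\vec{v}\in\S{U}$, $\|\vec{v}\|\le1$ and $0\le\varepsilon\le\delta$. For $\vec{x}\in\S{B}$ we have
\begin{align*}
(\gamma\vec{w})^T\vec{x}&\le 1-\delta &&\text{if } \vec{x}\notin\S{C}_{\gamma\vec{e}},\\
(\gamma\vec{w})^T\vec{x}&= t+\varepsilon\,(\gamma\vec{v})^T\vec{y} &&\text{if } \gamma\in\S{H}.
\end{align*}
Suppose that $\varphi$ is smooth and vanishes on $(-\infty,1-\delta]$. By the first line, the integrand of eq.~\eqref{eq:ridge} vanishes on $\S{B}$ outside the caps. On $\S{C}_{\vec{e}}$, every $\gamma\notin\S{H}$ gives a value of at most $1-\delta$, so omitting these $\gamma$ from the maximum does not change the integrand. The group permutes the caps transitively and preserves both $\mu$ and the integrand. Hence all caps contribute equally to eq.~\eqref{eq:ridge}, and we obtain
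\begin{equation}\label{eq:cap}
\int_{\S{C}_{\vec{e}}}\varphi\bigl(t+\varepsilon\sdp{v}{y}{H}\bigr)\,d\mu=0
\qquad\text{for all } 0\le\varepsilon\le\delta .
\end{equation}

Fix a smooth function $\psi$ that is positive on $(1-\delta,\infty)$ and zero elsewhere. Given integers $a,k\ge0$, let $\varphi$ be the $k$-fold antiderivative of $t^a\psi(t)$ that vanishes on $(-\infty,1-\delta]$. The integral in eq.~\eqref{eq:cap} is a smooth function of $\varepsilon$. Its $k$-th derivative at $\varepsilon=0$ is
\[
\int t^a\,\psi(t)\,\sdp{v}{y}{H}^{\,k}\,d\mu=0 .
\]
Here we may integrate over all of $\S{B}$, because $\psi(t)$ vanishes on $\S{B}\setminus\S{C}_{\vec{e}}$. By homogeneity, the identity holds for every $\vec{v}\in\S{U}$.

Let $\nu_a$ be the image of the measure $t^a\psi(t)\mu$ under the projection $\vec{x}\mapsto\vec{y}$. This measure on $\S{U}$ is $\S{H}$-invariant, has compact support, and satisfies the hypothesis of the lemma for $\S{H}$. By induction, $\nu_a=0$. Thus the measure $\psi(t)\mu$ annihilates $t^a g(\vec{y})$ for every $a$ and every polynomial $g$. Since it has compact support, it is zero. So $\mu$ vanishes on the open set $\{t>1-\delta\}$. This set contains the support point $\vec{e}$, a contradiction.
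\qed

\bigskip

\begin{lemma}\label{lemma:step}
Let $k\ge2$ and $h\ge1$ be integers with $h+k\log(2k)\le m$. If there is an $(m,K,M)$-system of height $H$, then there is an $(hk,\,kK,\,(2k-1)M)$-system of height at most $2^{2km}H$.
\end{lemma}

\proof
Put $\beta_i=2^h+i$ for $i\in[k]$, so that $\beta_i\le 2^h\cdot 2k$. Let $A_1,\dots,A_k$ be the Lagrange basis polynomials for the nodes $\beta_1,\dots,\beta_k$, and let $L_0,\dots,L_{2k-2}$ be those for the nodes $0,\dots,2k-2$. Both node sets consist of consecutive integers, so all these polynomials take integer values on $\Z$. All nodes lie in the interval $[0,2^m]$. The product formula therefore bounds $|A_i(t)|$ and $|L_t(\beta_i)|$ by $2^{2km}$ for $i\in[k]$ and $t\in\{0,\dots,2k-2\}$.

Write $\vec{A}(t)=(A_1(t),\dots,A_k(t))^T$ and define
\[
\vec{u}'_{(t,p)}=\vec{A}(t)\otimes\vec{u}_p\in\Z^{kK},
\qquad
d'_{(i,j),(t,p)}=L_t(\beta_i)\,d_{jp}.
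\]
These data satisfy the height bound. To verify eq.~\eqref{eq:system}, fix $(i,j)\in[k]\times[K]$ and an integer $0\le c<2^{hk}$. Since $c<\beta_i^k$, the digits of $c$ in base $\beta_i$ are the coefficients of a polynomial $g$ of degree less than $k$ with $g(\beta_i)=c$. For $t\in\{0,\dots,2k-2\}$, the integer $g(t)$ satisfies
\[
0\le g(t)<\beta_i\,(1+t)^{k-1}\le 2^h(2k)^k\le 2^m .
\]
The given system thus provides bits $s_{(t,p)}$ with $\sum_p s_{(t,p)}d_{jp}\vec{u}_p=g(t)\vec{e}_j$ for each $t$. It follows that
\begin{align*}
\sum_{t,p}s_{(t,p)}\,d'_{(i,j),(t,p)}\,\vec{u}'_{(t,p)}
&=\Bigl(\sum_t L_t(\beta_i)\,g(t)\vec{A}(t)\Bigr)\otimes\vec{e}_j\\
&=g(\beta_i)\vec{A}(\beta_i)\otimes\vec{e}_j
\;=\;c\;\vec{e}_i\otimes\vec{e}_j .
\end{align*}
The second equality is Lagrange interpolation, which is exact because the coordinates of $g\vec{A}$ have degree at most $2k-2$.
\qed

\bigskip

\begin{lemma}\label{lemma:system}
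For every power of two $K\ge2$ there is a $(K,K,M)$-system with $M\le 98\,K\log K$ and height at most $2^{196K}$.
\end{lemma}

\proof
Factor $K=k_0k_1\cdots k_{r-1}$ into powers of two such that $k_i=2^{2^i+2}$ for $i<r-1$ and $2\le k_{r-1}\le 2^{2^{r-1}+2}$. Put $K_i=k_0\cdots k_{i-1}$. Then $K_r=K$, and $K_i=2^{2^i+2i-1}$ for $0\le i<r$. Consequently,
\begin{equation}\label{eq:loss}
\sum_{i<r}\frac{k_i\log(2k_i)}{K_i}\;\le\;\sum_{i\ge0}\frac{8\,(2^i+3)}{4^i}\;=\;48 .
\end{equation}
Define integers by $m_0=49$, $h_i=m_i-k_i\log(2k_i)$ and $m_{i+1}=h_ik_i$. They satisfy
\[
\frac{m_{i+1}}{K_{i+1}}=\frac{m_i}{K_i}-\frac{k_i\log(2k_i)}{K_i}.
\]
By eq.~\eqref{eq:loss}, we have $K_i\le m_i\le49K_i$ for all $i\le r$. In particular, all $h_i$ are positive and $m_r\ge K$.

Binary expansion shows that $\vec{u}_p=1$ and $d_{1p}=2^{p-1}$ form a $(49,1,49)$-system. We apply Lemma \ref{lemma:step} successively with $(k_i,h_i)$ for $i=0,\dots,r-1$. The result is an $(m_r,K,M)$-system, and hence a $(K,K,M)$-system, with $M\le 49\cdot2^rK$. The bound on $M$ follows from $\log K\ge1+\log K_{r-1}\ge2^{r-1}$. The logarithm of the height is at most
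\[
48+\sum_{i<r}2k_im_i\;\le\;98\,(K_0+\dots+K_r)\;\le\;196K .
\]
This proves the lemma.
\qed

\bigskip

\begin{lemma}\label{lemma:query}
Let $n=R+2P$ with $R\ge1$ and $P\ge2$. To every $(R,P)$-query of size $S$ one can assign an undirected graph $X$ of order $n$, with integer attributes of absolute value at most $\max\{n,S\}$, such that the following holds. For every finite set of queries and every matrix $(\omega_{\rho q})\in\R^{R\times P}$ there is a sublinear function $f$ with
\begin{equation}\label{eq:query}
f(X)=1+2\max_{\vec{z}\in\{0,1\}^P}\Bigl(\,\sum_{\rho,q}\omega_{\rho q}\,\xi_{\rho q}(z_q)+Q(\vec{z})\Bigr)
\end{equation}
for each query of the set and its graph $X$.
\end{lemma}

\proof
The vertices are the numbers $\rho\in[R]$ and the pairs $(q,z)\in[P]\times\{0,1\}$. We give them the labels $\lambda_\rho=\rho$ and $\lambda_{(q,z)}=R+q$. By assigning each monomial to a pair of indices that covers its variables, we write $Q(\vec{z})=\sum_{q<q'}Q_{qq'}(z_q,z_{q'})$. For a parameter $\Lambda>0$, define symmetric matrices $\vec{x}$ and $\vec{w}$ by
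\begin{align*}
x_{ii}&=\lambda_i, & x_{\rho,(q,z)}&=\xi_{\rho q}(z), & x_{(q,z),(q',z')}&=Q_{qq'}(z,z'),\\
w_{ii}&=\Lambda\lambda_i, & w_{\rho,(q,0)}&=\omega_{\rho q}, & w_{(q,0),(q',0)}&=1,
\end{align*}
where $i$ is any vertex and $q<q'$. All entries not determined by these rules and symmetry are zero. The matrix $\vec{x}$ depends only on the query and obeys the stated bound.

For a permutation $\gamma$, the diagonal part of the sum in eq.~\eqref{eq:matching} is
\[
\Lambda\sum_i\lambda_i^2-\frac{\Lambda}{2}\sum_i\bigl(\lambda_i-\lambda_{\gamma(i)}\bigr)^2 ,
\]
and the off-diagonal part does not depend on $\Lambda$. We can therefore choose $\Lambda$ so large that, for each of the finitely many queries, every optimal permutation preserves the labels. Such a permutation fixes each $\rho$ and maps $(q,0)$ to $(q,z_q)$. Every $\vec{z}\in\{0,1\}^P$ arises from a label-preserving permutation in this way, and the off-diagonal part then equals twice the bracket in eq.~\eqref{eq:query}. Hence $f(X)=W\cdot X+1-\Lambda\sum_i\lambda_i^2$ is as required.
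\qed

\section*{Proof of Theorem 1}

Suppose that the sums are not dense on some compact set. By the theorems of Hahn--Banach and Riesz, a nonzero finite signed measure on this set annihilates all of them. Let $\mu$ be the corresponding invariant measure on $\S{X}$, which has compact support. Positive homogeneity gives
\[
\int\sigma\bigl(\lambda\sdp{w}{x}{G}+b\bigr)\,d\mu(\vec{x})=0
\]
for all $\vec{w}\in\S{X}$, $b\in\R$ and $\lambda\ge0$.

We pass to moments as in \cite{Leshno}. Fix $k\ge0$. Since $\sigma$ is not a polynomial, its $k$-th distributional derivative is nonzero. So there is a smooth function $\chi$ with compact support such that $(\sigma*\chi)^{(k)}(0)\ne0$. Integrating the last display against $\chi(-b)\,db$ shows that
\[
\int(\sigma*\chi)\bigl(\lambda\sdp{w}{x}{G}\bigr)\,d\mu(\vec{x})=0
\]
for all $\lambda\ge0$. The $k$-th derivative from the right at $\lambda=0$ yields $\int\sdp{w}{x}{G}^{\,k}\,d\mu=0$. As $\vec{w}$ and $k$ were arbitrary, Lemma \ref{lemma:moments} gives $\mu=0$, a contradiction.
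\qed

\section*{Proof of Theorem 2}

We prove the lower bounds without flipped classifiers and the upper bounds with them.

\paragraph{Lower bounds.}
Since $V(n)\ge V(n,n)$, it suffices to bound $V(n,B)$. Let $K$ be a power of two with $2\le K\le n/(400\log n)$, to be chosen later. Take a $(K,K,M)$-system from Lemma \ref{lemma:system}. Then $M+K\le 99K\log K\le n/4$. Put
\[
T=\Bigl\lfloor\frac{n}{4(M+K)}\Bigr\rfloor,\qquad P=T(M+K),\qquad R=n-2P .
\]
We have $R\ge n/2$ and $T\ge n/(792K\log K)$. We index the $P$ variables by the pairs $(\tau,p)\in[T]\times[M+K]$.

For each $(\rho,\tau,j,l)\in[R]\times[T]\times[K]\times[K]$ we define one query. Abbreviate $s_p=z_{(\tau,p)}$ for $p\in[M]$ and $y_i=z_{(\tau,M+i)}$ for $i\in[K]$. The expressions
\[
c=\sum_{i=1}^K2^{i-1}y_i
\qquad\text{and}\qquad
\vec{v}=\sum_{p=1}^Ms_p\,d_{jp}\,\vec{u}_p-c\,\vec{e}_j
\]
are linear in these variables, with integer coefficients. The query is given by
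\begin{gather*}
\xi_{\rho,(\tau,p)}(z)=2d_{jp}\,z\quad(p\in[M]),\qquad \xi_{\rho,(\tau,M+j)}(z)=-1,\\
Q=-c^2-(1-y_l)-2^{K+1}\|\vec{v}\|^2,
\end{gather*}
and all other maps $\xi$ are zero. Let $X_{\rho\tau jl}$ be its graph according to Lemma \ref{lemma:query}. By the bounds on $M$ and on the height, the size of the query is at most $2^{C_0K}$ for an absolute constant $C_0\ge1$.

We show that these graphs are shattered. Prescribe a label for each index $(\rho,\tau,j,l)$. For each $(\rho,\tau)$, let $\vec{a}^{\rho\tau}\in\{0,\dots,2^K-1\}^K$ be the vector whose $j$-th coordinate has binary digit $1$ at the place $2^{l-1}$ exactly if the label of $(\rho,\tau,j,l)$ is positive. Put
\[
\omega_{\rho,(\tau,p)}=\vec{u}_p^T\vec{a}^{\rho\tau}\quad(p\in[M]),
\qquad
\omega_{\rho,(\tau,M+i)}=(a_i^{\rho\tau})^2\quad(i\in[K]),
\]
and let $f$ be the sublinear function provided by Lemma \ref{lemma:query}.

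Fix an index $(\rho,\tau,j,l)$ and write $\vec{a}=\vec{a}^{\rho\tau}$. The bracket in eq.~\eqref{eq:query} equals
\begin{align*}
\Phi&=2\,\vec{a}^T(\vec{v}+c\,\vec{e}_j)-a_j^2+Q\\
&=-(a_j-c)^2-(1-y_l)-\bigl(2^{K+1}\|\vec{v}\|^2-2\,\vec{a}^T\vec{v}\bigr).
\end{align*}
Since $\vec{v}$ is an integer vector, we have $\vec{a}^T\vec{v}\le2^K\sum_i|v_i|\le2^K\|\vec{v}\|^2$. Thus $-\Phi$ is a sum of three nonnegative integers. Suppose that the label is positive. We choose the $y_i$ as the binary digits of $a_j$, so that $c=a_j$ and $y_l=1$. By eq.~\eqref{eq:system}, we can then choose $\vec{s}$ such that $\vec{v}=\vec{0}$. Hence $\max\Phi=0$ and $f(X_{\rho\tau jl})=1$. Suppose that the label is negative. Then $c=a_j$ and $y_l=1$ cannot hold together. Hence $\max\Phi\le-1$ and $f(X_{\rho\tau jl})\le-1$.

So every labeling is realized. In particular, the graphs are distinct, and their number is
\[
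RTK^2\;\ge\;\frac{n^2K}{1584\log K}.
\]
Finally, let $K$ be the largest power of two not exceeding $\min\{B/C_0,\,n/(400\log n)\}$. Since $B\ge\log n$, we have $K\ge2$ for large $n$, and all attributes are bounded by $\max\{n,2^{C_0K}\}\le2^B$. The number $K$ is at least half of the minimum, and $K\le\min\{B,n\}$. This gives the lower bound on $V(n,B)$.

\paragraph{Upper bounds.}
We use two facts. First, affine classifiers on $\R^{n\times n}$ have VC dimension $n^2+1$, so by Sauer's lemma they induce at most $(N+1)^{n^2+1}$ labelings on $N$ points. Second,
\begin{equation}\label{eq:solve}
2^N\le(AN)^D \ \text{ and }\ AD\ge4 \quad\text{imply}\quad N\le2D\log(AD).
\end{equation}
Indeed, $u=N/D$ satisfies $u\le\log(AD)+\log u$, and $\log u\le u/2$ for $u\ge4$.

Suppose that $X_1,\dots,X_N$ are shattered. The signs of $W\cdot X_i+b$ are determined by the signs of $\vec{w}^T\vec{x}+b$ at the at most $n!\,N$ representations of these graphs. Flipping at most doubles the number of labelings, so
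\[
2^N\le2\,(n!\,N+1)^{n^2+1}\le(4\,n!\,N)^{n^2+1}.
\]
By eq.~\eqref{eq:solve}, we obtain $N=O(n^3\log n)$.

Now suppose that the attributes are integers of absolute value at most $2^B$. For a given $\vec{w}$, order the matrices $\vec{x}$ by the value $\vec{w}^T\vec{x}$ and break ties lexicographically. This total order is compatible with addition. Let $\vec{x}_i(\vec{w})$ be the largest representation of $X_i$, so that $W\cdot X_i=\vec{w}^T\vec{x}_i(\vec{w})$. Every other tuple of representations has a strictly smaller sum in this order. Therefore the tuple $(\vec{x}_1(\vec{w}),\dots,\vec{x}_N(\vec{w}))$ is determined by its sum. The sum is an integer matrix with entries bounded by $2^BN$, so at most $(2^{B+1}N+1)^{n^2}$ tuples occur as $\vec{w}$ varies. For each tuple, the labels come from an affine classifier on $N$ fixed points. Hence
\[
2^N\le2\,(2^{B+1}N+1)^{n^2}(N+1)^{n^2+1}\le(2^{B+2}N)^{2n^2+1}.
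\]
By eq.~\eqref{eq:solve} and $B\ge\log n$, we obtain $N=O(n^2B)$.
\qed

\section*{Proof of Corollary 1}

Let $h^*$ be a Bayes classifier and let $\varepsilon>0$. By Lusin's theorem, the restriction of $h^*$ to some compact set $\S{K}$ of probability at least $1-\varepsilon$ is continuous. By Theorem \ref{thm:universal}, there is a finite sum $\sum_i\varphi_i(W_i\cdot X)$ with continuous $\varphi_i$ that differs from $h^*$ by less than $1/2$ on $\S{K}$. On a compact interval, each $\varphi_i$ is a uniform limit of linear combinations of the step functions $t\mapsto\sgn(t+b)$. So some linear combination of sublinear classifiers differs from $h^*$ by less than $1$ on $\S{K}$. Flipping the classifiers with negative coefficients gives a weighted vote that agrees with $h^*$ on $\S{K}$. Its error exceeds the Bayes error by at most $\varepsilon$.

If $\S{G}$ is nontrivial, there is a nonzero vector of the form $\vec{x}=\vec{z}-\gamma\vec{z}$ with $\gamma\in\S{G}$. Its average over the group is zero, so $\sdp{w}{x}{G}\ge0$ for every $\vec{w}$. Along the sequence $[\vec{x}],[2\vec{x}],\dots,[(2k+1)\vec{x}]$, every vote of unflipped classifiers is therefore nondecreasing, and every vote of flipped classifiers is nonincreasing. Give these points equal probability and alternating labels. There are $k$ disjoint adjacent pairs with labels $(+1,-1)$, and likewise with labels $(-1,+1)$. Hence every monotone classifier has error at least $k/(2k+1)$, which tends to $1/2$.
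\qed

\section*{Proof of Corollary 2}

For bounded attributes, apply Lemma \ref{lemma:moments} to the difference of the two invariant distributions on $\S{X}$.

For nonnegative attributes, let $\vec{1}$ be the all-ones matrix, which is fixed by $\S{G}$. The map $F(\vec{x})=\vec{x}/(1+\vec{1}^T\vec{x})$ commutes with $\S{G}$ and is a homeomorphism from the nonnegative matrices onto a bounded Borel set. For all $\vec{w}$ and $t$ we have
\[
\langle\vec{w},F(\vec{x})\rangle_{\S{G}}\le t
\quad\Longleftrightarrow\quad
\langle\vec{w}-t\vec{1},\vec{x}\rangle_{\S{G}}\le t .
\]
Thus $F(X)$ and $F(X')$ satisfy the hypothesis and have bounded attributes. They have the same distribution by the first case, and hence so do $X$ and $X'$.
\qed

\end{document}
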